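# Few-Shot Diffusion Models Pay Only for a Rotation: Sharp Minimax Rates and the Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot diffusion model is pre-trained on $n_s$ source samples and adapted with $n$ target samples. Suppose the two distributions share a latent law on $d$-dimensional subspaces of $\mathbb R^D$. Yang et al. (2024) bounded the target score error by $\widetilde O(\delta^{-2}n_s^{-2/(d+5)}+Dd^3\delta^{-1}n^{-1/2})$, where $\delta$ is the early stopping time. We determine the minimax error under the same assumptions. For $n_s,n\ge d$, a two-phase estimator has error $O(n_s^{-4/(d+4)}+d^2n^{-1}\log(en/d))$, with no dependence on $D$ or $\delta$. The fine-tuning term also holds for an arbitrary frozen network, whose source error is inherited with constant one. For small $\delta$ and $d\ge2$ we prove matching lower bounds, including the factor $d^2$ and the logarithm, and we show that $d$ target samples are necessary. Finally, we find the exact constant. With abundant source data and $\delta=n^{-\tau}$, $\tau>0$, the minimax error is asymptotic to $\frac{d(d-1)}2\min\{\tau,\frac12\}\frac{\log n}{n}$.

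## 1 Introduction

Diffusion models are often customized with a small collection of new samples (Ruiz et al., 2023). A common method keeps the core of a pre-trained network fixed and adjusts a few layers around it. To explain this method, Yang et al. (2024) studied source and target data that are two linear embeddings of one latent distribution. They froze the latent network and refitted the embedding by score matching. Their main theorem gives a target term of order $n^{-1/2}$, whose exponent does not deteriorate with the latent dimension.

That bound grows with $D$, diverges as $\delta\to0$, and has no matching lower bound. It leaves the following question open:

*What is the smallest score error that a few-shot diffusion model can guarantee, and can a frozen pre-trained model attain it?*

Since $d$ samples reveal a $d$-dimensional subspace, the only target-specific unknown after that point is an orthogonal matrix $U\in O(d)$. The difficulty is that $U$ may be weakly identifiable or not identifiable at all. Moreover, the frozen network need not be the score of any distribution. We therefore average over $U$ instead of estimating it. A symmetry argument then bounds the cost of fine-tuning by the mutual information between $U$ and the sample, whatever network was frozen. Our results are as follows.

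- **Upper bounds.** We double the target exponent, more than double the source exponent, and remove $D$ and $\delta$ (Theorem 4.1). The target term holds for any frozen network of linear growth (Theorem 4.2).
- **Lower bounds.** For small $\delta$ both terms are optimal, the target term up to an absolute constant in all dimensions $d\ge2$. With fewer than $d$ target samples the error diverges as $\delta\to0$ (Theorem 5.1).
- **The exact constant.** Without early stopping, the minimax cost of fine-tuning is $(1+o(1))\frac{d(d-1)}4\frac{\log n}n$. We also determine how early stopping lowers this constant (Theorem 5.2).

## 2 Related Work

**Score estimation for one distribution.** Chen et al. (2023) analyzed the linear subspace model and obtained the source rate used by Yang et al. (2024). Optimal or nearly optimal rates for various smoothness classes appear in Oko et al. (2023), Wibisono et al. (2024), Dou et al. (2024) and Miyatake (2026). Our source exponent $4/(d+4)$ is the classical one for twice differentiable densities, and we obtain it by the method of Yang and Barron (1999). Our main contribution concerns the transfer.

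**Transfer for diffusion models.** The closest result is Theorem 4.3 of Yang et al. (2024), which is the best bound we know for this model. Cheng et al. (2025) study a shared representation of the conditioning variable. Yu and Yu (2026) quantify the bias caused by freezing the subspace. Yang and Madrid Padilla (2026) add a trainable offset to a frozen pooled score. Their oracle inequality has a fast $1/n$ term, multiplied by the ambient dimension, an entropy and $\log^2n$, and they leave lower bounds open. Fu et al. (2026) show that a logarithm is necessary in a different problem, in-context generation under total variation loss. None of these results gives the minimax risk studied here.

**Information-theoretic tools.** Our estimators are progressive mixtures (Yang and Barron, 1999; Catoni, 2004). We bound mutual information following Haussler and Opper (1997), and pass between score error and relative entropy using Verdú (2010) and Girsanov's theorem. The deviation bounds combine fixed-share weights (Herbster and Warmuth, 1998) with Garsia's (1973) moment argument. The sharp lower bound is in the spirit of all-or-nothing transitions (Niles-Weed and Zadik, 2020).

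## 3 The Setting of Few-shot Diffusion Models

### 3.1 The Diffusion Process

The forward process is $\mathrm dX_t=-\frac12X_t\,\mathrm dt+\mathrm dB_t$. Thus $X_t\mid X_0\sim\mathcal N(m_tX_0,\sigma_t^2I)$, where $m_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. For an initial law $p$, let $p_t$ be the density of $X_t$. The reverse process has drift $x/2+\nabla\log p_t(x)$ and runs from $t=T$ down to $t=\delta$.

### 3.2 The Data Model and the Score Error

We observe $n_s$ source samples and $n$ target samples, all independent. The following are Assumptions 3.1, 4.1 and 4.2 of Yang et al. (2024).

**Assumption 3.1.** The source law $q^s$ and target law $q^{ta}$ are the laws of $A_sZ$ and $A_{ta}Z$. Here $Z\sim q$, and $A_s,A_{ta}\in\mathbb R^{D\times d}$ have orthonormal columns.

**Assumption 3.2.** The density $q$ is positive and $C^2$, with $\mathbb EZZ^\top\succeq c_0I$ and $\mathbb E\|Z\|^2\le C_Z$. For $\|z\|\ge R_0$ it satisfies $q(z)\le(2\pi)^{-d/2}C_1e^{-C_2\|z\|^2/2}$.

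**Assumption 3.3.** The score $\nabla\log q_t$ is $\beta$-Lipschitz for $t\in[0,T]$.

Let $\mathcal Q$ be the class of such $q$. The target error and the minimax risk are
$$
\mathcal L_{ta}(s)=\int_\delta^T\|s(\cdot,t)-\nabla\log q^{ta}_t\|^2_{L^2(q_t^{ta})}\,\mathrm dt,\qquad
\mathcal R(n_s,n)=\inf_{\hat s}\sup_{q\in\mathcal Q,\,A_s,A_{ta}}\mathbb E\,\mathcal L_{ta}(\hat s).
$$
The infimum is over all estimators, possibly randomized, that use both samples. The source error $\mathcal L_s$ is defined in the same way. Yang et al. report $\mathcal L_{ta}/(T-\delta)$.

**Notations.** We write $\gamma$ for the standard Gaussian density, $\pi$ for the Haar probability on $O(d)$, and $q^U(z)=q(U^\top z)$. Matrix norms are operator norms. Unless called absolute, constants may depend on $d$ and on the constants defining $\mathcal Q$, but never on $D,\delta,T,n_s,n$.

## 4 Fine-tuning Adds Only a Nearly Parametric Error

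Define
$$
r_n=\frac{d^2}{n}\left(2+\log\Big(1+\frac{\sqrt{n\beta C_Z}}{d}\Big)\right).
$$
When $\beta C_Z\asymp d$ and $n\ge d$, this is of order $d^2n^{-1}\log(en/d)$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold and let $n_s,n\ge d$. There is an estimator that learns a latent model from the source sample, freezes it, and adapts it with the target sample, such that for all $D\ge d$ and $0\le\delta<T\le\infty$,*
$$
\mathbb E\,\mathcal L_{ta}(\hat s)\le C\,n_s^{-4/(d+4)}+2r_n .
$$
*A variant satisfies, with probability at least $1-\delta_1$,*
$$
\mathcal L_{ta}(\hat s)\le C\,n_s^{-4/(d+4)}\log^2(4/\delta_1)+12\,r_n\log(4/\delta_1).
$$

The target term does not rely on our choice of pre-training.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold, let $n_s,n\ge d$, and let $0<\delta<T<\infty$. Let $s^{\rm pre}$ be any Borel score model built from the source sample with $\sup_{x,t}\|s^{\rm pre}(x,t)\|/(1+\|x\|)<\infty$. There is an estimator using only $s^{\rm pre}$, the span of the source sample and the target sample such that, conditionally on pre-training,*
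$$
\mathbb E\,\mathcal L_{ta}(\hat s)\le\mathcal L_s(s^{\rm pre})+2r_n .
$$
*A variant satisfies $\mathcal L_{ta}(\hat s)\le(2\mathcal L_s(s^{\rm pre})+12r_n)\log(2/\delta_1)$ with probability at least $1-\delta_1$.*

The ReLU networks of Yang et al. satisfy this growth condition. In both theorems, the output averages rotated copies of the frozen latent score, with weights that depend on $(x,t)$.

**Remark 4.3 (Why we average).** Selecting a single embedding cannot give the expectation bound of Theorem 4.2. Take $D=d=1$, $A_s=1$, $q=\mathcal N(n^{-1/2},1)$ and $s^{\rm pre}(x,t)=m_t-x$. The two candidates are $\pm m_t-x$. The right sign has error $\mathcal L_s(s^{\rm pre})$, and the wrong sign adds $4n^{-1/2}\int_\delta^Tm_t^2\,\mathrm dt$. Every rule errs with probability at least $\mathbb P(\mathcal N(0,1)>1)$ for one of $A_{ta}=\pm1$. This is the familiar gap between selection and aggregation (Juditsky et al., 2008).

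### 4.1 Discussion on the Upper Bounds

**Comparison with the earlier bound.** Table 1 compares the results. The earlier theorem also needs a condition tying $n$ to $n_s$, which we do not.

*Table 1: Bounds on $\mathcal L_{ta}$ for $\beta\asymp1$, $C_Z\asymp d$ and $2\le d\le n\le n_s$. Source constants depending on $d$ are omitted.*

| Result | Source term | Target term |
|---|---|---|
| Yang et al. (2024), up to logarithms | $T\delta^{-2}n_s^{-2/(d+5)}$ | $Dd^3\delta^{-1}n^{-1/2}$ |
| Theorem 4.1 | $n_s^{-4/(d+4)}$ | $d^2n^{-1}\log(en/d)$ |
| Lower bound for small $\delta$ (Theorem 5.1) | $n_s^{-4/(d+4)}$ | $d^2n^{-1}\log(en/d)$ |

**Proof sketch.** Apply one Haar rotation to $j$ independent samples. Call the resulting law $M^j$ when the samples come from the truth, and $\widehat M^j$ when they come from the frozen model. Since $\widehat M^j$ is rotation invariant, its divergence from the target sample is the same for every true rotation. That divergence therefore equals its Haar average, which is a mutual information plus $\mathrm{KL}(M^j\|\widehat M^j)$. By data processing, the last term is at most $j$ times the pre-training divergence. The mutual information involves only $q$, so no smoothness of the network is needed. For Theorem 4.2 we run the same argument on diffusion paths.

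## 5 The Rates Are Optimal and Have an Exact Constant

Let $\mathcal Q_0$ be the class with $\beta=2$, $c_0=\frac12$, $C_Z=2d$, $R_0=\sqrt d$, $C_1=1$ and $C_2=\frac12$. Throughout this section, $\mathcal Q\supseteq\mathcal Q_0$ and $0\le\delta<1\le T$.

**Theorem 5.1.** *There are absolute constants $c,\delta_0>0$, and $c_d>0$ depending only on $d$, such that the following hold.*

*(a) If $n\ge d\ge2$ and $\delta\le\delta_0$, then for every $n_s$,*
$$\mathcal R(n_s,n)\ge c\,\frac{d^2}{n}\log\big(e\min\{n/d,\,1/\delta\}\big).$$

*(b) If $\delta\le c_d(n_s+n)^{-2/(d+4)}$, then $\mathcal R(n_s,n)\ge c_d(n_s+n)^{-4/(d+4)}$.*

*(c) If $n<d<D$, then for every $n_s$,*
$$\mathcal R(n_s,n)\ge c\int_\delta^1\min\{d-n,\;t(D-d)\}\,\frac{\mathrm dt}{t^2}.$$

Fix $d\ge2$, and let $d\le n\le n_s$ and $\delta\le c_d'\min\{n_s^{-2/(d+4)},n^{-1/2}\}$ with $c_d'$ small. Theorems 4.1 and 5.1 then give
$$
\mathcal R(n_s,n)\asymp n_s^{-4/(d+4)}+\frac{\log n}{n}.
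$$
When the second term dominates, we can identify its coefficient.

**Theorem 5.2.** *Fix $d\ge2$ and the constants defining $\mathcal Q$. Let $n\to\infty$ with $n_s\ge n^{(d+4)/4}$ and $\log(1/\delta)/\log n\to\tau\in[0,\infty]$, where $\delta=0$ corresponds to $\tau=\infty$. Then*
$$
\frac{n}{\log n}\,\mathcal R(n_s,n)\longrightarrow\frac{d(d-1)}{2}\,\min\Big\{\tau,\frac12\Big\}.
$$
*The limit is attained by an estimator that freezes its pre-trained latent model.*

### 5.1 Discussion on the Lower Bounds

**The origin of the logarithm.** Counting the $p=d(d-1)/2$ parameters of a rotation suggests an error of order $p/n$. However, a Lipschitz score allows the density to carry ripples of amplitude about $n^{-1/2}$ and frequency about $n^{1/4}$. These create about $n^{p/4}$ candidate orientations, and locating the right one costs $2\log(n^{p/4})/n$. Early stopping erases frequencies above $\delta^{-1/2}$, which explains the transition at $\tau=1/2$. The hard latent law depends on $n$, so the logarithm is a worst-case effect.

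**The number of target samples.** By comparing exponents, Yang et al. estimate that 5–8 target samples suffice when $d$ is between 22 and 43. Part (c) shows that the assumptions cannot guarantee a small score error in that range. If $n<d$, $\delta\le\frac12$ and $D-d\ge d/\delta$, the risk is at least of order $(d-n)/\delta$, even when $q$ is known.

## 6 Conclusion

We determined the minimax score error of few-shot diffusion models with a shared latent law and a small early stopping time. We also found the exact constant in the cost of fine-tuning. Freezing the latent model loses nothing in either statement.

**Limitations and future work.** Our estimators integrate over $O(d)$, and the pre-training in Theorem 4.1 uses a net of $\mathcal Q$. We make no claim of computational efficiency, and we do not sharpen the analysis of the empirical score matching minimizer itself. We have not tracked the dependence of the source constant on $d$, and the source term is proved optimal only for small $\delta$.

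# Appendix

The published results that we use are stated in Appendix E.

## A The Structure of the Estimators

**Latent coordinates.** Since $q$ has a density, $d$ samples span the relevant subspace almost surely. Fix a Borel rule assigning an orthonormal basis to each subspace. It gives known, almost surely nonrandom bases $V_s$ and $V_{ta}$. The class $\mathcal Q$ is rotation invariant, so we may assume $A_s=V_s$ and $A_{ta}=V_{ta}U^*$ with $U^*\in O(d)$. In these bases the two samples are i.i.d. from $q$ and $q^{U^*}$.

Let $V$ be either basis and $\xi\sim\mathcal N(0,I_D)$. We *lift* a latent field $g$, and *project* an ambient field $s$, by
$$
s(x,t)=Vg(V^\top x,t)-\sigma_t^{-2}(I-VV^\top)x,\qquad
g(z,t)=\mathbb E_\xi V^\top s\big(Vz+\sigma_t(I-VV^\top)\xi,\,t\big).
$$
The ambient noisy sample has the law of $VZ_t+\sigma_t(I-VV^\top)\xi$, with $\xi$ independent of the latent noisy sample $Z_t$. Hence the ambient score is the lift of the latent score, and lifting preserves the error. By Jensen's inequality, projection does not increase the error. We can therefore work in $\mathbb R^d$.

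**Sequential weights.** Let $Q_\theta$ be laws with positive, jointly measurable densities $\ell_\theta$, and let $\pi_0$ be a prior. Write $Q_\rho$ and $\ell_\rho$ for the mixture under $\rho$ and its density. Given i.i.d. $Y_1,\dots,Y_n\sim P$, put $N=n+1$ and
$$
\pi_i(\mathrm d\theta)=(1-\alpha)\frac{\ell_\theta(Y_i)}{\ell_{\pi_{i-1}}(Y_i)}\pi_{i-1}(\mathrm d\theta)+\alpha\,\pi_0(\mathrm d\theta).\tag{1}
$$
We use $\alpha=0$ for expectation bounds and $\alpha=1/N$ for the high-probability variants.

## B The Proof of the Upper Bounds

Let $G_j=\mathrm{KL}(P^{\otimes j}\|\int Q_\theta^{\otimes j}\,\mathrm d\pi_0)$. When $\alpha=0$, the chain rule gives
$$
\mathbb E\,\mathrm{KL}(P\|Q_{\pi_i})=G_{i+1}-G_i.\tag{2}
$$

**Lemma B.1.** *Suppose $\mathrm{KL}(P\|Q_\rho)\ge\kappa$ for all $\rho$, and $G_j\le j\kappa+b$ for $j\le N$. Put $a_i=\mathrm{KL}(P\|Q_{\pi_i})-\kappa$ and $S=\sum_{i=0}^na_i$. If $\alpha=0$, then $\mathbb ES\le b$. If $\alpha=1/N$, then $S\le2(b+\log(eN))\log(2/\delta_1)$ with probability at least $1-\delta_1$.*

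*Proof.* The first claim follows by summing (2). For the second, iterate (1) from time $j$, discard the added prior terms, and use $\pi_j\ge\alpha\pi_0$. This gives
$$
\prod_{i=j}^n\ell_{\pi_i}(Y_{i+1})\ge\alpha(1-\alpha)^n\int\prod_{i=j}^n\ell_\theta(Y_{i+1})\,\mathrm d\pi_0 .
$$
Since $\alpha(1-\alpha)^n\ge1/(eN)$, the conditional chain rule yields
$$\mathbb E\Big[\sum_{i\ge j}a_i\,\Big|\,Y_1,\dots,Y_j\Big]\le b':=b+\log(eN).$$
Each $a_i$ is nonnegative and is a function of $Y_1,\dots,Y_i$. Also $S^l\le l!\sum_{i_1\le\dots\le i_l}a_{i_1}\cdots a_{i_l}$. Conditioning successively, starting from the last index, gives $\mathbb ES^l\le l!\,b'^l$. Thus $\mathbb Ee^{S/(2b')}\le2$, and Markov's inequality finishes the proof. ∎

Now let $O(d)$ act on the sample space, and let $P^U$ be the image of $P$. Put $M^j=\int(P^U)^{\otimes j}\mathrm d\pi$. Let $I_j(P)$ be the mutual information between $U\sim\pi$ and $j$ samples from $P^U$. Its increments equal $I(U;Y_{j+1})-I(Y_{j+1};Y_1,\dots,Y_j)$, which is nonincreasing in $j$. So $I_j$ is concave and nondecreasing, with $I_0=0$.

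**Lemma B.2.** *For any law $Q$, put $\widehat M^j=\int(Q^U)^{\otimes j}\mathrm d\pi$. For every $U^*$,*
$$
I_j(P)\le\mathrm{KL}\big((P^{U^*})^{\otimes j}\,\|\,\widehat M^j\big)\le I_j(P)+j\,\mathrm{KL}(P\|Q).
$$

*Proof.* The law $\widehat M^j$ is invariant under a common rotation of its $j$ arguments. So the middle term does not depend on $U^*$. By the chain rule, its Haar average is $I_j(P)+\mathrm{KL}(M^j\|\widehat M^j)$. The laws $M^j$ and $\widehat M^j$ arise from $P^{\otimes j}$ and $Q^{\otimes j}$ through the same Markov kernel. Data processing gives $\mathrm{KL}(M^j\|\widehat M^j)\le j\,\mathrm{KL}(P\|Q)$. ∎

In particular, $I_j(P)=\mathrm{KL}(P^{\otimes j}\|M^j)$. Restricting this mixture to a set $\mathcal A\subseteq O(d)$ and using convexity gives
$$
I_j(P)\le-\log\pi(\mathcal A)+j\sup_{U\in\mathcal A}\mathrm{KL}(P\|P^U).\tag{3}
$$

**Lemma B.3.** *For $q\in\mathcal Q$, we have $I_N(q)/N\le r_n$ and $\log(eN)/N\le2r_n$.*

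*Proof.* The score has linear growth, so integration by parts gives $\mathbb E\nabla\log q(Z)=0$ and $\mathbb E[\nabla\log q(Z)Z^\top]=-I$. A second-order expansion of $\log q(U^\top Z)$ around $Z$ then gives
$$
\mathrm{KL}(q\|q^U)\le\operatorname{tr}(U^\top-I)+\tfrac\beta2\mathbb E\|(U^\top-I)Z\|^2\le\tfrac12\beta C_Z\|U-I\|^2.\tag{4}
$$
By a volume comparison in $\mathbb R^{d\times d}$, the group is covered by at most $(1+2/\eta)^{d^2}$ balls of radius $\eta$ centered in $O(d)$. These have equal Haar measure, so
$$\pi(\|U-I\|\le\eta)\ge(1+2/\eta)^{-d^2}.\tag{5}$$
Take $\eta=2d/\sqrt{n\beta C_Z}$ in (3). This gives $I_n\le nr_n$, and concavity gives $I_N/N\le r_n$.

Next, $d=-\mathbb E\langle\nabla\log q(Z)-\nabla\log q(\mathbb EZ),Z-\mathbb EZ\rangle\le\beta C_Z$. Hence $2nr_n\ge4d^2+\log(1+n/d)\ge\log(eN)$. ∎

**Lemma B.4 (Pre-training).** *From $n_s$ samples of $q\in\mathcal Q$ one can construct a positive density $\hat q$ with finite second moment and $\mathbb E\,\mathrm{KL}(q\|\hat q)\le Cn_s^{-4/(d+4)}$. A variant has $\mathrm{KL}(q\|\hat q)\le Cn_s^{-4/(d+4)}\log(2/\delta_1)$ with probability at least $1-\delta_1$.*

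*Proof.* The score has mean zero, so $\|\nabla\log q(0)\|\le\beta\sqrt{C_Z}$. The facts $\int q=1$ and $\mathbb P(\|Z\|^2\le2C_Z)\ge\frac12$ then give $|\log q(0)|\le C$. Write $\langle k\rangle=1+\|k\|$. On the cube $k+[0,1)^d$, $k\in\mathbb Z^d$, the $C^2$ norm of $\log q$ is thus at most $C\langle k\rangle^2$.

Let $\epsilon\le\epsilon_0$ with $\epsilon_0$ a small constant. Put $R=\lceil C\sqrt{\log(1/\epsilon)}\rceil\ge R_0$ and $\epsilon_k=\epsilon\langle k\rangle^6$. Then $\epsilon_k\le1$ on all cubes in $[-R,R)^d$. On each such cube, Lemma E.3 gives a finite set of functions, independent of $q$, one of which lies between $\log q$ and $\log q+\epsilon_k$. The logarithm of the total number of choices is at most
$$C\sum_k\big(\langle k\rangle^2/\epsilon_k\big)^{d/2}\le C\epsilon^{-d/2}\sum_{k\in\mathbb Z^d}\langle k\rangle^{-2d}\le C\epsilon^{-d/2}.$$

For each choice, let $u$ be its exponential on $[-R,R)^d$, and the envelope of Assumption 3.2 elsewhere. For the choice associated with $q$, the inequality $\log x\le x-1$ gives
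$$
\mathrm{KL}\Big(q\,\Big\|\,\frac u{\int u}\Big)\le\int\frac{(u-q)^2}{u}\le C\epsilon^2\,\mathbb E\langle Z\rangle^{12}+\int_{\mathbb R^d\setminus[-R,R)^d}u\le C\epsilon^2 .
$$
Use the uniform prior on these normalized densities, so that $G_j\le C\epsilon^{-d/2}+Cj\epsilon^2$. Let $\hat q$ be the average of the $n_s+1$ mixtures from (1), with $\epsilon=\min\{\epsilon_0,n_s^{-2/(d+4)}\}$. Convexity and Lemma B.1, with $\kappa=0$ and $b=Cn_s^{d/(d+4)}$, give both claims. ∎

**Proof of Theorem 4.1.** Freeze $\hat q$. Run (1) on the target sample with $Q_U=\hat q^U$ and $\pi_0=\pi$. Put $\hat p=N^{-1}\sum_{i=0}^nQ_{\pi_i}$, and output the lift of $\nabla\log\hat p_t$. Lemma E.1 and convexity give
$$\mathcal L_{ta}\le2\,\mathrm{KL}(q^{U^*}\|\hat p)\le2S/N,$$
where $S$ is defined with $\kappa=0$. By Lemmas B.2 and B.3, Lemma B.1 applies with $b=N(r_n+\mathrm{KL}(q\|\hat q))$. Lemma B.4 completes the expectation bound. For the variant, allow failure probability $\delta_1/2$ in each phase and use $\log(eN)\le2Nr_n$. ∎

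**Proof of Theorem 4.2.** Let $g$ be the projection of $s^{\rm pre}$. It has linear growth, and its latent error is at most $\mathcal L_s(s^{\rm pre})$. We work on $C([\delta,T],\mathbb R^d)$, with the rotation invariant law of the stationary forward process as reference measure.

Let $P$ be the law of the forward path started from $q$ at time zero. Let $Q$ be the law obtained by starting from $\gamma$ at time $T$ and running in reverse with drift $y/2+g(y,t)$. With $\kappa=\mathrm{KL}(q_T\|\gamma)<\infty$, Lemma E.2 gives
$$\mathrm{KL}(P\|Q)\le\kappa+\tfrac12\mathcal L_s(s^{\rm pre}).$$

Let $\ell^t$ be the positive density of $Q$ restricted to the path segment on $[t,T]$. For a law $\rho$ on $O(d)$, define
$$
\bar g^\rho_t(y)=\frac{\int Ug(U^\top y_t,t)\,\ell^t(U^\top y)\,\rho(\mathrm dU)}{\int\ell^t(U^\top y)\,\rho(\mathrm dU)} .
$$
By Bayes' formula and Lemma E.2(iii), the mixture $Q_\rho=\int Q^U\mathrm d\rho$ starts from $\gamma$ and has reverse drift $y_t/2+\bar g_t^\rho(y)$. This drift has linear growth. Hence, for $Y\sim P^{U^*}$,
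$$
\mathrm{KL}(P^{U^*}\|Q_\rho)=\kappa+\frac12\int_\delta^T\mathbb E\big\|\bar g_t^\rho(Y)-\nabla\log q_t^{U^*}(Y_t)\big\|^2\mathrm dt .
$$

Put $g^\rho(z,t)=\mathbb E[\bar g^\rho_t(Y)\mid Y_t=z]$. This function does not depend on $q$ or $U^*$. Indeed, $\bar g_t^\rho$ uses only the path after time $t$, which given $Y_t=z$ is the forward process started at $z$. By Jensen's inequality, the target error of $g^\rho$ is at most $2(\mathrm{KL}(P^{U^*}\|Q_\rho)-\kappa)$.

Simulate one forward path from each latent target sample, and run (1) on these paths with the Haar prior. Output the lift of $N^{-1}\sum_{i=0}^ng^{\pi_i}$. By convexity its error is at most $2S/N$. Data processing gives $I_j(P)\le I_j(q)$. By Lemmas B.2 and B.3, Lemma B.1 therefore applies with $b=N(r_n+\frac12\mathcal L_s(s^{\rm pre}))$, and both claims follow. ∎

## C The Proof of the Lower Bounds

Call $q=\gamma\prod_j(1+\psi_j)$ *admissible* if the $\psi_j$ are smooth functions of disjoint blocks of coordinates, have Gaussian mean zero, and satisfy $|\psi_j|,\|\nabla\psi_j\|,\|\nabla^2\psi_j\|\le\frac14$. Then $q_t=\gamma\prod_j(1+\psi_{j,t})$, where $\psi_{j,t}(z)=\mathbb E\psi_j(m_tz+\sigma_t\xi)$ obeys the same bounds.

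Admissible densities belong to $\mathcal Q_0$:

- The Hessian of $\log(q_t/\gamma)$ is block diagonal, with norm at most $\frac13+\frac19$.
- Each block density is between $\frac34$ and $\frac54$ times the Gaussian one. So $\operatorname{Cov}Z\succeq\frac34I$ and $\mathbb E\|Z\|^2\le\frac54d$.
- The bound $q\le e^{d/4}\gamma$ gives the tail condition.

**Lemma C.1.** *Put any prior on pairs $(q,U)$ with $q$ admissible. Let $\bar q$ be the posterior mean of $q^U$, given $n_s$ samples from $q$ and $n$ samples from $q^U$. Then*
$$
\mathcal R(n_s,n)\ge2\,\mathbb E\,\mathrm{KL}(q^U\|\bar q)-2\,\mathbb E\sum_j\Big(\|\psi_{j,1}\|_{L^2(\gamma)}^2+\delta\|\nabla\psi_j\|_\infty^2\Big).
$$

*Proof.* Take $A_s=V$ fixed and $A_{ta}=VU$, and project the estimator. At time $t$, pointwise minimization shows that the Bayes rule is $\nabla\bar q_t/\bar q_t$. Let $e(t)$ be its Bayes risk. Then $\mathcal R\ge\int_\delta^1e$, while Lemma E.1 gives $\int_0^\infty e=2\,\mathbb E\,\mathrm{KL}(q^U\|\bar q)$.

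Comparison with the rule $g(z,t)=-z$ gives $e(t)\le\mathbb E\|\nabla\log(q_t/\gamma)\|^2_{L^2(q_t)}$. The integral of this bound over $[0,\delta]$ is at most $2\delta\,\mathbb E\sum_j\|\nabla\psi_j\|_\infty^2$. Its integral over $[1,\infty)$ is $2\,\mathbb E\,\mathrm{KL}(q_1\|\gamma)\le2\,\mathbb E\sum_j\|\psi_{j,1}\|_{L^2(\gamma)}^2$. ∎

We use the blocks $\psi=a\sin(Kz)$ and $\psi=a\sin(Kz)\sin(Ky)$. They are admissible when $K\ge1$ and $aK^2\le\frac14$. Noising multiplies their amplitude by at most $e^{-K^2\sigma_t^2/2}$. So each contributes at most
$$a^2\big(e^{-K^2/2}+\delta K^2\big)\tag{6}$$
to the sum in Lemma C.1. For unit vectors $w$, put $\phi_w(x)=\sin(Kw^\top x)$. Then
$$
\langle\phi_w,\phi_{w'}\rangle_{L^2(\gamma)}=\tfrac12\big(e^{-K^2\|w-w'\|^2/2}-e^{-K^2\|w+w'\|^2/2}\big).\tag{7}
$$
Finally, Taylor's theorem for $x\log x$ gives
$$\mathrm{KL}(f\|g)\ge\int\frac{(f-g)^2}{2\max(f,g)}.\tag{8}$$

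**Proof of Theorem 5.1(a).** First let $d\ge3$. Put $k=\lfloor d/3\rfloor\ge d/5$ and $\nu=d-2k\ge d/3$. Set
$$
\zeta=\min\{n/d,1/\delta\},\qquad K=32\,\zeta^{1/5},\qquad a^2=c_1\frac dn\log K .
$$
For a small absolute $c_1$ we have $aK^2\le\frac14$ and $na^2\le\frac14\nu\log(K/2)$.

On $\mathbb R^{d-k}\times\mathbb R^k$, take $q=\gamma\prod_{j\le k}(1+a\sin(Kx_j)\sin(Ky_j))$. Let $U=\operatorname{diag}(W,I_k)$, where $W$ is Haar on $O(d-k)$ with columns $w_j$. Then
$$q^U(x,y)=\gamma(x,y)\prod_{j\le k}\big(1+a\,\phi_{w_j}(x)\sin(Ky_j)\big).$$
The source sample carries no information about $U$. Let $\mathcal D$ be the target sample and $(X,Y)$ a fresh draw from $q^U$. Let $w_{-j}$ denote the first $k$ columns other than $w_j$.

The vector $X$ is Gaussian and independent of $(W,\mathcal D)$. Given $(X,w_{-j})$, the coordinates $Y_1,\dots,Y_{j-1}$ are independent of $(Y_j,\mathcal D)$. Expand the conditional entropy of $Y$ by the chain rule, and condition the $j$th term further on $w_{-j}$. This gives
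$$
\mathbb E\,\mathrm{KL}(q^U\|\bar q)=I(W;Y\mid\mathcal D,X)\ge\sum_{j\le k}I(w_j;Y_j\mid\mathcal D,X,w_{-j}).
$$
Put $\bar\phi_j=\mathbb E[\phi_{w_j}\mid\mathcal D,w_{-j}]$. By (8), the $j$th term is at least $\frac{a^2}6\,\mathbb E\|\phi_{w_j}-\bar\phi_j\|^2_{L^2(\gamma)}$.

Given $w_{-j}$, the vector $w_j$ is uniform on a $\nu$-dimensional sphere. By (7), $\|w-w'\|\ge2/K$ implies $\|\phi_w-\phi_{w'}\|^2>0.8$. So the set $\{w:\|\phi_w-\bar\phi_j\|\le0.4\}$ has diameter at most $2/K$. A cap of angle $\theta\le\pi/2$ has measure at most $\sin^\nu\theta$, so this set has measure at most $(2/K)^\nu$.

Comparing with the law whose $j$th factor is deleted gives $I(w_j;\mathcal D\mid w_{-j})\le na^2$. Fano's inequality now yields
$$
\mathbb P\big(\|\phi_{w_j}-\bar\phi_j\|\le0.4\big)\le\frac{na^2+\log2}{\nu\log(K/2)}\le\frac12 .
$$
Each term is therefore at least $a^2/75$. Since $\delta K^2\le1024\,\delta^{3/5}$, Lemma C.1 and (6) give $\mathcal R\ge ka^2/75$ for a small absolute $\delta_0$. This is the claimed bound.

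For $d=2$, take $q=\gamma(1+a\sin(Kz_1))$ and $U\sim\pi$. Then $q^U=\gamma(1+a\phi_w)$ with $w$ uniform on the circle. Apply (8) directly to $\mathrm{KL}(q^U\|\bar q)$, and repeat the Fano step with $k=\nu=1$. ∎

**Proof of Theorem 5.1(b).** Fix a nonzero $\Phi\in C_c^\infty((0,1)^d)$. Let $1/h=\lceil C_*(n_s+n)^{1/(d+4)}\rceil$, and let $z_j$ be the lower corners of the $h^{-d}$ grid cells of $[0,1]^d$. Take $U=I$ and
$$
q_\omega(z)=\gamma(z)+c_1h^2\sum_j\omega_j(\partial_1\Phi)\big((z-z_j)/h\big),
$$
with independent uniform signs $\omega_j$. For small $c_1=c_1(d)$ this is admissible with a single block $\psi$, and $\|\nabla\psi\|_\infty\le Ch$.

We can write $q_\omega-\gamma=h^3\partial_1F$, with $F$ uniformly bounded and supported in the unit cube. Move this derivative onto the time-one Gaussian transition kernel. The differentiated kernel has bounded $L^2(1/\gamma)$ norm, uniformly over starting points in the cube. So the sum in Lemma C.1 is at most $C(h^6+\delta h^2)$.

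Flipping one sign changes the law of all the data by relative entropy at most $C(n_s+n)h^{d+4}$. This is at most $\frac12$ for large $C_*$. Assouad's lemma gives $\mathbb E\|q_\omega-\bar q\|_{L^2([0,1]^d)}^2\ge ch^4$. By (8) and Lemma C.1,
$$\mathcal R\ge ch^4-Ch^6-C\delta h^2.$$
Choose $C_*$ large and then $c_d$ small. ∎

**Proof of Theorem 5.1(c).** Take $q=\gamma$, and let $A_{ta}$ be uniformly distributed. With $\Pi=A_{ta}A_{ta}^\top$, the score is $-\sigma_t^{-2}x+(e^t-1)^{-1}\Pi x$. So the Bayes risk at time $t$ is $(e^t-1)^{-2}$ times the minimum mean squared error of $\Pi X_t$, given the sample and a fresh $X_t$.

Let $F$ be the span of the target sample. Write the projection of $X_t$ onto $F^\perp$ as $y_1+y_2$, with $\Pi y_1=y_1$ and $\Pi y_2=0$. Then $\|y_1\|^2\sim\chi^2_{d-n}$ and $\|y_2\|^2\sim\sigma_t^2\chi^2_{D-d}$ are independent. The component $v$ of $\Pi X_t$ orthogonal to $F+\mathbb RX_t$ satisfies
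$$
\|v\|^2=\frac{\|y_1\|^2\|y_2\|^2}{\|y_1\|^2+\|y_2\|^2}\ge\tfrac12\min\{\|y_1\|^2,\|y_2\|^2\}.
$$

The joint law of $A_{ta}$, the target sample and $X_t$ is $O(D)$-invariant. Hence the posterior is invariant under the map that fixes $F+\mathbb RX_t$ and negates its complement. So $v$ has posterior mean zero, and the mean squared error is at least $\mathbb E\|v\|^2\ge c\min\{d-n,\sigma_t^2(D-d)\}$. Integrate over $[\delta,1]$, using $\sigma_t^2\ge t/2$ and $e^t-1\le2t$. ∎

## D The Proof of the Exact Constant

We prove Theorem 5.2. Throughout, $p=d(d-1)/2$ and $n$ is large.

### D.1 The Upper Bound

Let $k=\lfloor n/\log n\rfloor$. We discard the first $k$ mixtures, so that only the information gained after $k$ samples is charged.

**Lemma D.1.** *Let either $f=q$, $L=1$, $j=2$, or $f=q_\delta$, $L=\delta^{-1/2}$, with $\delta>0$ and $j\ge2$ any fixed integer. Uniformly over $q\in\mathcal Q$,*
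$$I_N(f)-I_k(f)\le p\log L+\frac p{2j}\log n+C_j\log\log n .$$

*Proof.* In both cases $f$ has a $\beta$-Lipschitz score and uniformly subgaussian tails, and $\|\nabla\log f(z)\|\le C(1+\|z\|)$. Put $H(U,U')=\|\sqrt{f^U}-\sqrt{f^{U'}}\|_2$. This pseudometric is left invariant, so all balls of radius $\varepsilon$ have the same Haar measure $v(\varepsilon)$. Set $\varepsilon_-=(n\log n)^{-1/2}$ and $\varepsilon_+=n^{-1/2}\log^2n$.

*Step 1: an upper bound on $I_N$.* We have $|\log(f/f^U)|\le C(1+\|z\|^2)$, and
$$x\log x-x+1\le C(1+|\log x|)(\sqrt x-1)^2.$$
Splitting the integral at $\|z\|^2=C\log n$ gives $\mathrm{KL}(f\|f^U)\le CH(I,U)^2\log n+1/n$. By (3), $I_N\le C-\log v(\varepsilon_-)$.

*Step 2: a lower bound on $I_k$.* This step follows Haussler and Opper (1997). Let $F_U=(f^U)^{\otimes k}$ and $J=\int\sqrt{F_U}\,\mathrm d\pi$. For each sample $Y$, the function $\sqrt{F_U(Y)}/J(Y)$ is a probability density in $U$. The divergence of the posterior from it is nonnegative. Together with Jensen's inequality, this gives
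$$
I_k\ge\mathbb E\log\frac{\sqrt{F_U(Y)}}{J(Y)}\ge-\log\int\big(1-\tfrac12H(I,U)^2\big)^k\mathrm d\pi\ge-\log\big(v(\varepsilon_+)+e^{-k\varepsilon_+^2/2}\big).
$$
Since $H^2\le\mathrm{KL}$, the bounds (4) and (5) applied to $f$ give $v(\varepsilon_+)\ge n^{-C}$. Also $k\varepsilon_+^2\sim\log^3n$. Thus $I_k\ge-\log(2v(\varepsilon_+))$.

*Step 3: comparing the volumes.* For skew-symmetric $\Omega$, let $\partial_\Omega=-\langle\Omega z,\nabla\rangle$. We claim that
$$\|\partial_\Omega^j\sqrt f\|_2\le C_j(L\|\Omega\|)^j.\tag{9}$$
For $f=q$ and $j=2$, this follows from $\|\nabla\sqrt q\|+\|\nabla^2\sqrt q\|\le C(1+\|z\|^2)\sqrt q$.

For $f=q_\delta$ and a multi-index $\mu$, the ratio $\partial^\mu f/f$ is $\sigma_\delta^{-|\mu|}$ times the conditional expectation of a Hermite polynomial of the added noise. Each fixed $L^l(f)$ norm of it is therefore $O(L^{|\mu|})$. The ratio $\partial^\mu\sqrt f/\sqrt f$ is a linear combination of products of such ratios, with total order $|\mu|$. Hölder's inequality and the moment bounds for $f$ give (9).

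Apply Taylor's theorem to $s\mapsto\sqrt f(e^{-s\Omega}\cdot)$. By (9), $\sqrt{f^{e^\Omega}}$ is within $C_j(L\|\Omega\|)^j$ of $\sum_{i<j}\partial^i_\Omega\sqrt f/i!$ in $L^2$. This sum is polynomial in $\Omega$, so it lies in a fixed subspace of dimension at most $C_j$.

Take $\eta=c_j\varepsilon_-^{1/j}/L$, so that the remainder is at most $\varepsilon_-/4$ for $\|\Omega\|\le\eta$. The compact $p$-dimensional group $O(d)$ is covered by $C\eta^{-p}$ cells $\{U_le^\Omega:\|\Omega\|\le\eta\}$. In each cell, the functions $\sqrt{f^U}$ lie within $\varepsilon_-/4$ of a subspace of dimension at most $C_j$.

Consider a maximal $\varepsilon_-$-separated subset of a ball of radius $\varepsilon_+$. Its points in one cell project to $\varepsilon_-/2$-separated points of that subspace. So there are at most $(1+4\varepsilon_+/\varepsilon_-)^{C_j}$ of them. By maximality,
$$v(\varepsilon_+)\le C\eta^{-p}(\log n)^{C_j'}\,v(\varepsilon_-).$$
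Combining this with Steps 1 and 2 proves the lemma. ∎

Freeze $\hat q$ from Lemma B.4. Since $n_s\ge n^{(d+4)/4}$, we have $\mathbb E\,\mathrm{KL}(q\|\hat q)\le C/n$.

If $\tau\ge\frac12$, put $(f,\hat f)=(q,\hat q)$. Otherwise put $(f,\hat f)=(q_\delta,\hat q_\delta)$, and run each latent target sample forward for time $\delta$. In both cases $\mathrm{KL}(f\|\hat f)\le\mathrm{KL}(q\|\hat q)$.

Run (1) with $Q_U=\hat f^U$, the Haar prior and $\alpha=0$. Let $\hat p$ be the average of $Q_{\pi_k},\dots,Q_{\pi_n}$. Output the lift of $\nabla\log\hat p_t$ in the first case, and of $\nabla\log\hat p_{t-\delta}$ in the second. Lemma E.1, identity (2) and both inequalities of Lemma B.2 give
$$
\mathbb E\,\mathcal L_{ta}\le\frac{2\,\mathbb E(G_N-G_k)}{N-k}\le\frac{2\big(I_N(f)-I_k(f)+C\big)}{N-k}.
$$
By Lemma D.1, the upper limit of $\frac n{\log n}\mathcal R$ is at most $p/2$ in the first case. In the second case it is at most $p\tau+p/j$ for every $j$, and hence at most $p\tau$.

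### D.2 The Lower Bound

We may assume $\tau>0$. Fix $\epsilon>0$ and set
$$
n'=\lceil(1+\epsilon)n\rceil,\qquad K=\frac{\min\{n^{1/4},\delta^{-1/2}\}}{\log n},\qquad a^2=\frac{2(d-1)\log K}{n'} .
$$
Then $aK^2\to0$, $\delta K^2\to0$ and $\log K\sim\frac12\min\{\tau,\frac12\}\log n$.

Take the admissible density $q=\gamma\prod_{i\le d}(1+a\sin(Kz_i))$ and $U\sim\pi$. Each coordinate of $q$ has relative entropy $\lambda=(1+o(1))a^2/4$ from the Gaussian. By Lemma C.1, (2) and (6),
$$\mathcal R\ge2(I_{n+1}-I_n)-o(a^2).\tag{10}$$

The chain rule gives $I_l=ld\lambda-\Gamma_l$, where $\Gamma_l=\mathrm{KL}(M^l\|\gamma^{\otimes l})\ge0$. We show below that $\Gamma_{n'}=o(\log n)$. Concavity then gives
$$
I_{n+1}-I_n\ge\frac{I_{n'}-I_n}{n'-n}\ge d\lambda-o\Big(\frac{\log n}n\Big).
$$
With (10), this yields $\liminf\frac n{\log n}\mathcal R\ge p\min\{\tau,\frac12\}/(1+\epsilon)$. Letting $\epsilon\downarrow0$ gives the required bound.

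It remains to bound $\Gamma_{n'}$. Let $Z^1,\dots,Z^{n'}$ be i.i.d. from $q$, and put
$$
\Lambda_U=\prod_{l\le n'}\frac{q^U(Z^l)}{\gamma(Z^l)},\qquad\Lambda_i=\prod_{l\le n'}\big(1+a\sin(KZ^l_i)\big).
$$
By invariance, $\Gamma_{n'}=\mathbb E\log\int\Lambda_U\,\mathrm d\pi$.

Let $\eta=(\log n)/K$. Let $\mathcal S(U)$ be the set of $i$ such that $e_i$ or $-e_i$ is within $\eta$ of some column $u_j$ of $U$. If $\mathcal S(U)=\mathcal S$ and $|\mathcal S|=s$, then $s$ specified rows of $U$ lie within $\eta$ of signed coordinate vectors. These rows are uniform on a Stiefel manifold of dimension $sd-s(s+1)/2\ge s(d-1)/2$. Hence
$$\pi(\mathcal S(U)=\mathcal S)\le C\eta^{s(d-1)/2}.\tag{11}$$

For such a $U$,
$$
\mathbb E\frac{\Lambda_U}{\prod_{i\in\mathcal S}\Lambda_i}=\Big(\mathbb E_\gamma\prod_{j\le d}(1+a\phi_{u_j})\prod_{i\notin\mathcal S}(1+a\phi_{e_i})\Big)^{n'} .
$$
Expand the inner expectation in powers of $a$. The linear terms vanish, as do the quadratic terms within either product. By (7), each remaining quadratic term is at most $a^2e^{-(\log n)^2/2}$. The higher terms are $O(a^3)=o(1/n)$. So the displayed quantity is at most 2.

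Together with (11), this shows that the variables
$$
W_{\mathcal S}=\eta^{-|\mathcal S|(d-1)/2}\int_{\mathcal S(U)=\mathcal S}\frac{\Lambda_U}{\prod_{i\in\mathcal S}\Lambda_i}\,\mathrm d\pi
$$
have bounded expectations. Now $\int\Lambda_U\mathrm d\pi=\sum_{\mathcal S}W_{\mathcal S}\prod_{i\in\mathcal S}(\eta^{(d-1)/2}\Lambda_i)$. Bounding each product by its maximum over $\mathcal S$ and using Jensen's inequality, we get
$$
\Gamma_{n'}\le\log\sum_{\mathcal S}\mathbb EW_{\mathcal S}+\sum_{i\le d}\mathbb E\Big(\log\Lambda_i-\frac{d-1}2\log\frac1\eta\Big)_+ .
$$
The first term is $O(1)$. Each $\log\Lambda_i$ has mean $n'\lambda=\frac{d-1}2\log\frac1\eta+o(\log n)$ and variance $O(n'a^2)=O(\log n)$. So the second term is $o(\log n)$. This completes the proof of Theorem 5.2. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Verdú, 2010).** *For laws $f,g$ on $\mathbb R^d$ with finite second moments,*
$$\int_0^\infty\|\nabla\log f_t-\nabla\log g_t\|^2_{L^2(f_t)}\,\mathrm dt=2\,\mathrm{KL}(f\|g).$$

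This is the vector form of the mismatched estimation identity, rewritten with Tweedie's formula at signal-to-noise ratio $m_t^2/\sigma_t^2$.

**Lemma E.2 (Liptser and Shiryaev, 2001, Chapters 4, 6 and 7; Haussmann and Pardoux, 1986).** *On a finite interval, consider $\mathrm dY_u=b_u(Y)\,\mathrm du+\mathrm dB_u$. Assume the drift is non-anticipating with $\|b_u(y)\|\le L(1+\|y_u\|)$ for some $L$, and the initial law has finite second moment.*

*(i) A weak solution exists and is unique in law. Two such laws $P,P'$ with drifts $b,b'$ are equivalent if their initial laws are, and*
$$\mathrm{KL}(P\|P')=\mathrm{KL}(P_0\|P_0')+\tfrac12\mathbb E_P\int\|b_u-b_u'\|^2\,\mathrm du .$$

*(ii) For $q\in\mathcal Q$, the time reversal of the forward process on $[\delta,T]$ is such a solution, with drift $y_u/2+\nabla\log q_{T-u}(y_u)$.*

*(iii) Suppose the drift also depends on a random parameter independent of $(Y_0,B)$, with the same $L$. Then the marginal law of $Y$ is such a solution, with drift $\mathbb E[b_u\mid Y_v,\ v\le u]$.*

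**Lemma E.3 (Kolmogorov and Tikhomirov, 1959).** *For $0<\eta\le M$, the functions on a unit cube of $\mathbb R^d$ with $C^2$ norm at most $M$ have a sup-norm $\eta$-net of log-cardinality at most $C_d(M/\eta)^{d/2}$.*
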